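# LEARNING THE BAYES DENOISER FROM A NOISY SAMPLE AND A SAMPLE OF PURE NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ copies of $Y=X+\varepsilon$, possibly with a covariate, and $M$ further copies of $\varepsilon$ alone. Both distributions are unknown. Estimating the density of $X$ from such data is ill-posed, and the rates can be logarithmic. We show that learning to recover $X$ from $Y$ is not ill-posed. For a signal with bounded density, and under exponential tail conditions, the best of $K$ arbitrary denoisers can be matched up to an excess risk $(\log N)/\sqrt N$, where $N=\min(n/\log K,M)$. The noise may be discrete or supersmooth, and its characteristic function may vanish. This rate is minimax, logarithm included. When the density of $Y$ is comparable to a log-concave one, the remainder becomes $1/N$ up to logarithms. This gives nearly parametric empirical Bayes regret with a nonparametric, unknown noise. For vector noise with arbitrary dependence, we obtain a dimension-free bound for kernel denoisers, and we prove that general denoisers need exponentially many observations.

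**Keywords.** Deconvolution. Empirical Bayes. Minimax rates. Model selection. Stein identity. Unknown error distribution.

## 1. Introduction

We work in the convolution model

$$Y_j=X_j+\varepsilon_j,\qquad j=1,\dots,n.\tag{1}$$

Each signal $X_j\in\mathbb R$ may come with an observed covariate $Z_j$, with values in a standard Borel space. The pairs $(X_j,Z_j)$ are i.i.d. and independent of the i.i.d. errors $\varepsilon_j$. The data are the $(Y_j,Z_j)$ and an independent noise sample $\varepsilon_{-1},\dots,\varepsilon_{-M}$, recorded by running the instrument without a signal. Without the covariate, this is the experiment of Comte and Lacour (2011).

What can be done with such a calibration sample? For estimating the distribution of $X$, the answer is well understood: see Diggle and Hall (1993), Neumann (1997), Johannes (2009), Comte and Lacour (2011), Johannes and Schwarz (2013), Kappus and Mabon (2014) and Dattner et al. (2016). At best the sample replaces the knowledge of the noise law, and the slow rates of deconvolution remain (Fan, 1991). With Gaussian errors and an ordinary smooth signal, the rates of Comte and Lacour are logarithmic in both $n$ and $M$.

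An experimenter often wants to remove the noise from each measurement. The object of interest is then the Bayes denoiser

$$\tau(y,z)=\mathbb E(X\mid Y=y,Z=z).$$

This function is the target of empirical Bayes estimation (Robbins, 1956), of regression calibration (Carroll et al., 2006) and of background correction. In image denoising with independent errors, $Y$ is one pixel and $Z$ gathers the others. Can $\tau$ be learned from the two samples without paying for a deconvolution?

We prove that it can. Theorems 1 and 2 give the exact minimax rate for competing with an arbitrary finite class of denoisers, uniformly over all noise laws with an exponential moment. No smoothness index appears in this rate. Theorem 3 shows that, under a shape condition on the law of the observations, the two samples are as useful as clean pairs $(X_j,Y_j)$, up to logarithms. Section 5 treats noise with dependent coordinates.

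Earlier work falls into three groups.

The first assumes Gaussian noise. The identities of Tweedie and of Stein (1981) then give nearly parametric regret (Jiang and Zhang, 2009; Ghosh et al., 2025). For bounded signals the optimal order is $n^{-1}(\log n/\log\log n)^2$ (Polyanskiy and Wu, 2021; Chen and Wu, 2026). Chen et al. (2026) allow approximately Gaussian noise, at a cost which reflects the approximation.

The second extends these identities to other known laws: see Averkamp and Houdré (2006), Raphan and Simoncelli (2011) and Torres (2026). The formula of Raphan and Simoncelli for additive noise is our starting point. It involves the logarithmic derivative of the characteristic function of the noise, which is unstable wherever that function is small.

The third gives up a closed-form identity. Wang and Ye (2015) estimate the conditional density of $X$ by deconvolution, and Vashistha et al. (2026) bound the denoising regret by a deconvolution error. Ignatiadis et al. (2023) need replicated measurements of each $X_j$. Moran et al. (2020) add a fresh error $\varepsilon'$ to the data, and so learn $\mathbb E(X\mid Y+\varepsilon')$ rather than $\tau$. Tachella and Davies (2026) survey related methods. We know of no earlier rate for learning $\tau$ in the experiment (1) that is uniform over the noise law.

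Our main device modifies the truncation of Neumann (1997), used by Comte and Lacour. We divide by the *geometric mean of the empirical transform of the noise on a complex circle*, instead of its value at the centre. A derivative of the transform can exceed this mean by only a logarithmic factor, unless it is negligible.

Section 2 defines the procedure, and Section 3 bounds the error of its contrast. Section 4 contains the oracle inequalities, the lower bound and the resulting rates. Section 5 deals with vector noise. The proofs are in Section 6.

## 2. Estimation procedure

### 2.1. Notations

Let $(X,Z,\varepsilon,Y)$ be a generic copy, independent of the data. The symbol $P$ denotes integration with respect to this copy only, and $\|h\|_P^2=Ph^2$. The risk and the regret of a denoiser $t=t(y,z)$ are

$$R(t)=P(t-X)^2,\qquad \mathcal R(t)=R(t)-R(\tau)=\|t-\tau\|_P^2 .$$

To denoise the observed sample itself, one fits the rule on each half and applies it to the other.

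We write $h^*(u)=\int e^{-iuy}h(y)\,dy$. The symbol $\oint$ denotes the average over the unit circle $\{|\omega|=1\}$. For a function $g$ on that circle,

$$\|g\|_1=\oint|g|,\qquad \|g\|_0=\exp\oint\log|g| .$$

Until the end of Section 4 we assume the following, for some $A\ge1$.

**(A1)** $\mathbb Ee^{|X|}\le A$ and $\mathbb Ee^{|\varepsilon|}\le A$. Given $Z=z$, $Y$ has a density $p(y|z)\le Ae^{-|y|}$.

Any other exponential rate reduces to this one by a change of unit. Our main case also assumes:

**(A2)** Given $Z=z$, $X$ has a density $f(x|z)\le A$.

If $f(x|z)\le Ae^{-|x|}$, the moment condition on $\varepsilon$ already gives $p(y|z)\le A^2e^{-|y|}$. So nothing else is asked of the noise. The procedures do not use $A$, and the constants $C,c>0$ depend on $A$ only.

The candidates form a class $\mathcal T$ of at most $K$ measurable functions, $K\ge2$, with

$$|t(y,z)|\le B(1+|y|)\quad\text{for some }B\ge1 .$$

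We set

$$N=\frac n{\log K}\wedge M,\qquad \ell=\log N,\qquad \lambda=3+2\ell,$$

and suppose $N\ge100$.

### 2.2. Basic definition of the contrast

Since $X=Y-\varepsilon$,

$$R(t)-\mathbb EX^2=P(t^2-2Yt)+2P(\varepsilon t).\tag{2}$$

Only the last term is unobservable. Let $F_z(\zeta)=\mathbb E(e^{\zeta X}|Z=z)$ and $G(\zeta)=\mathbb Ee^{\zeta\varepsilon}$. Then

$$\mathbb E(e^{\zeta Y}|Z)=F_Z(\zeta)G(\zeta),\qquad \mathbb E(\varepsilon e^{\zeta Y}|Z)=F_Z(\zeta)G'(\zeta).$$

We must pass from the first product to the second, knowing only

$$\hat G(\zeta)=\frac1M\sum_{j=1}^Me^{\zeta\varepsilon_{-j}} .$$

Let $g\not\equiv0$ be analytic near the closed unit disc. Let $\Pi_g$ be the product of the factors $(\omega-a)/(1-\bar a\omega)$ over the zeros $a$ of $g$ in the open disc, counted with multiplicity. We multiply it by a constant of modulus one so that $(g/\Pi_g)(0)>0$. On the unit circle, where $|\Pi_g|=1$, define

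$$b_g=\frac{g'(0)}{\|g\|_0}\,\overline{\Pi_g}\;\mathbb 1_{\{|g'(0)|\le\lambda\|g\|_0\}}.\tag{3}$$

Thus $|b_g|\le\lambda$. Given a radius $r\in(0,1]$, put $\hat g_\zeta(\omega)=\hat G(\zeta+r\omega)$ and

$$\chi_\zeta(y)=\frac1r\oint b_{\hat g_\zeta}(\omega)\,e^{(\zeta+r\omega)y}.$$

The observable variable $\chi_\zeta(Y)$ is our substitute for $\varepsilon e^{\zeta Y}$.

We extend this by linearity. Let $\theta\in\mathbb R$, and let $h$ be such that $h_\theta(y,z)=e^{-\theta y}h(y,z)$ is square integrable in $y$. For a cutoff $m\in[1,\infty]$, set

$$T_\theta h(y,z)=\operatorname{Re}\frac1{2\pi}\int_{-m}^m h_\theta^*(u,z)\,\chi_{\theta+iu}(y)\,du.\tag{4}$$

For $m=\infty$ this is a limit in $L^2(P)$, which exists by the proof of Proposition 1.

If $\hat g_\zeta$ has no zero in the disc and is not truncated in (3), then $\chi_\zeta(y)=e^{\zeta y}\hat G'(\zeta)/\hat G(\zeta)$. With the standard Gaussian transform in place of $\hat G$, and without truncation, (4) would be Stein's operator $h\mapsto\partial_yh$.

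Finally, choose disjoint intervals $I$, called cells, with union $S$, and a real number $\theta_I$ for each. The contrast is

$$\gamma_t=(t^2-2yt)\mathbb 1_S(y)+2Tt,\qquad Th=\sum_IT_{\theta_I}(h\mathbb 1_I).\tag{5}$$

The cells, the $\theta_I$ and $r$ are specified in Section 4.

### 2.3. Definition of the selected denoiser

The first $\lfloor n/2\rfloor$ observations are kept for choosing the cells. From the others we form $D=2\lceil\log_2K\rceil+1$ disjoint blocks of size $n_0=\lfloor n/(2D)\rfloor$. Note that $n_0\ge N/20$. Let $\operatorname{Med}(\psi)$ be the median of the $D$ block averages of $\psi(Y_j,Z_j)$. We select

$$\hat t\in\arg\min_{t\in\mathcal T}\ \max_{t'\in\mathcal T}\ \operatorname{Med}(\gamma_t-\gamma_{t'}).\tag{6}$$

This way of comparing candidates is borrowed from Lugosi and Mendelson (2020) and Lecué and Lerasle (2020). It requires only second moments of the contrast.

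## 3. Bound on the error of the contrast

### 3.1. A key lemma

**Lemma 1.** *Let $\hat g\not\equiv0$ be analytic near the closed unit disc. Then*

$$|\hat g'(0)|\le\|\hat g\|_0\Big(3+2\log\frac{\|\hat g\|_1}{\|\hat g\|_0}\Big).\tag{7}$$

*Moreover, for all functions $F$ and $g$ continuous on the closed disc and analytic inside,*

$$\Big|\oint b_{\hat g}Fg-F(0)g'(0)\Big|\le\lambda\oint|F|\,|\hat g-g|+|F(0)|\Big(\|\hat g-g\|_1+\frac\lambda N\|\hat g\|_1\Big).\tag{8}$$

Inequality (7) is a relative of the coefficient bound of Mahler (1960) and of Nevanlinna's lemma on the logarithmic derivative (Hayman, 1964). Leaving the imaginary axis to avoid zeros is also the idea of Belomestny and Goldenshluger (2021), for a known noise. What matters in (8) is that the right-hand side contains no division by $g$ or $\hat g$.

### 3.2. Variance and bias

We distinguish two regimes, each with a calibration error $\Delta$.

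**(a)** Assumption (A2) holds. We take $m=\infty$ and set $\Delta=0$.

**(b)** The signal is only subject to (A1), and the noise has a density $f_\varepsilon$. We take $1\le m\le N$ and set

$$\Delta^2=\frac mM+\inf_{k\ge1}\frac{J_k}{m^{2k}},\qquad J_k=\int\frac{\big((xf_\varepsilon)^{(k)}\big)^2}{f_\varepsilon}.$$

Here $0/0=0$, and $J_k=\infty$ if the weak derivative is not a function.

We also introduce

$$U_\theta=\sup_{y,z}p(y|z)e^{2\theta y+2r|y|},\qquad V_\theta=\mathbb Ee^{2\theta Y+2r(|X|+|\varepsilon|)},\qquad \|h\|_{(\theta)}^2=\mathbb E\int h_\theta(y,Z)^2dy .$$

**Proposition 1.** *Assume (A1), regime (a) or (b), and $U_\theta+V_\theta<\infty$. There is a random variable $\xi_\theta$, a function of the noise sample, such that for all real $h$ with $\|h\|_{(\theta)}<\infty$,*

$$\|T_\theta h\|_P\le\frac\lambda r\sqrt{U_\theta}\,\|h\|_{(\theta)},\qquad |P(T_\theta h)-P(\varepsilon h)|\le\xi_\theta\|h\|_{(\theta)}.\tag{9}$$

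*It satisfies*

$$\mathbb E\xi_\theta^2\le C\Big(\frac{\lambda^2}{r^2}V_\theta+U_\theta\Big)\Big(\frac1N+\Delta^2\Big).\tag{10}$$

**Remark.** No regularity of $h$ is needed. The variable $\xi_\theta$ does not depend on $h$, so the cost of calibration does not grow with the size of $\mathcal T$.

## 4. Model selection

### 4.1. The general case

Take $r=1/4$ and two cells: $[0,\infty)$ with $\theta=1/4$, and $(-\infty,0)$ with $\theta=-1/4$.

**Theorem 1.** *Assume (A1) and regime (a) or (b). The rule (6) satisfies*

$$\mathbb ER(\hat t)\le\min_{t\in\mathcal T}R(t)+CB^2\log N\Big(\frac1{\sqrt N}+\Delta\Big).$$

*In particular, under (A1) and (A2), the excess risk is at most $CB^2(\log N)/\sqrt N$.*

### 4.2. Lower bound

**Theorem 2.** *There are numerical constants $A_0,c_0>0$ with the following property. For all $n,M,K$ with $N\ge100$, there is a family of at most $K$ laws of $(X,Z,\varepsilon)$ which satisfy (A1) and (A2) with $A=A_0$, whose Bayes denoisers satisfy $|\tau|\le1+|y|$, and such that*

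$$\inf_{\tilde t}\ \max\ \mathbb E\,\mathcal R(\tilde t)\ge c_0\frac{\log N}{\sqrt N}.$$

*The maximum is over the family, and the infimum is over all denoisers built from the two samples.*

These two theorems call for some comments.

(1) Take for $\mathcal T$ the Bayes denoisers of the family. It follows that, under (A1) and (A2) with $A\ge A_0$ and $B$ fixed, the minimax excess risk for the worst class of size $K$ is exactly of order $(\log N)/\sqrt N$. This holds even for procedures allowed to leave the class.

(2) Each sample size is needed for its own reason. When $N=n/\log K$, the noise law is the same throughout the family. When $N=M<n/\log K$, the law of $(Y,Z)$ is the same throughout.

(3) With clean pairs, selection among $K$ arbitrary denoisers costs $\sqrt{(\log K)/n}$, and Theorem 1 loses one logarithm against this. If $\tau\in\mathcal T$, clean pairs allow the faster order $(\log K)/n$, up to logarithms. Theorem 2 excludes that order in general. The obstruction is a deep valley in the density of $Y$, and we now show that the faster order returns when there is no such valley.

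### 4.3. Fast rates

**(A3)** There is a log-concave density $w$ such that $w(y)/A\le p(y|z)\le Aw(y)$ for all $y,z$.

The function $w$ is unknown. Here are three cases where (A3) holds.

- There is no covariate, and $X$ and $\varepsilon$ have log-concave densities.
- There is no covariate, $X$ is bounded and $\varepsilon$ is Gaussian. Then $\log p$ is a negative quadratic plus a Lipschitz function, so it lies within a constant of its concave majorant.
- The covariate is arbitrary, $X$ is bounded, and $\log f_\varepsilon$ is concave and Lipschitz, as for Laplace or logistic errors.

In each case $f_\varepsilon$ may be multiplied by any function bounded away from zero and infinity.

The cells are now chosen from the first half of the sample. Let $j_N=\lfloor\log_2(N/\ell^2)\rfloor$. The cells lie between consecutive empirical quantiles of $Y$ at the levels

$$2^{-j_N},\ \dots,\ \tfrac14,\ \tfrac12,\ \tfrac34,\ \dots,\ 1-2^{-j_N}.$$

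On a cell $I$, let $\tilde p$ be the difference of its two levels divided by its length. Let $s_I$ be the number $s$ of smallest modulus such that

$$\sup_{y\in S}\tilde p(y)e^{sy}\le\ell\,\inf_{y\in I}\tilde p(y)e^{sy},\tag{11}$$

with $s_I=0$ if there is none. We take $\theta_I=(1-1/\ell)s_I/2$ and $r=1/(4\ell)$.

**Theorem 3.** *Assume (A1), (A3) and regime (a) or (b). With these choices, the rule (6) satisfies*

$$\sqrt{\mathbb E\mathcal R(\hat t)}\le\min_{t\in\mathcal T}\sqrt{\mathcal R(t)}+C(\ell^{7/2}+B\ell^2)\Big(\frac{\log K}n+\frac1M+\Delta^2\Big)^{1/2}.$$

We apply this to supersmooth errors, for which deconvolution is hardest.

**(A4)** For all $k\ge1$, $\ J_k+\int(f_\varepsilon^{(k)})^2/f_\varepsilon\le(Ak)^{2k}$.

By Cauchy's estimates, (A4) holds for Gaussian and logistic densities. It still holds after multiplying them by $e^{\psi}$, where $\psi$ is real on the real axis, and bounded and analytic in a strip around it.

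**Corollary 1.** *Suppose that there is no covariate and that $n\wedge M\ge2$. There is a procedure such that, for all laws satisfying (A1), (A3) and (A4),*

$$\mathbb E\mathcal R(\hat t)\le C\,\frac{\log^{11}(n\wedge M)}{n\wedge M}.$$

This is optimal up to the power of the logarithm. In $n$, this follows from the Gaussian lower bound quoted in the introduction. In $M$, shift a Gaussian noise by $M^{-1/2}$ and the signal by the opposite amount. The law of $Y$ is unchanged, the laws of the noise samples stay at bounded Kullback–Leibler distance, and $\tau$ moves by $M^{-1/2}$.

### 4.4. Discussion of the rates

Table 1 collects the remainders. In its second row $m=N\wedge M^{1/(2k+1)}$, and in its third row $m=\ell^2$.

| | General case (Theorem 1) | Under (A3) (Theorem 3, squared) |
|---|---|---|
| (A2), any noise | $\sqrt{(\log K)/n}+M^{-1/2}$ | $(\log K)/n+M^{-1}$ |
| Any signal, $J_k<\infty$ | $\sqrt{(\log K)/n}+M^{-k/(2k+1)}$ | $(\log K)/n+M^{-2k/(2k+1)}$ |
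| Any signal, (A4) | $\sqrt{(\log K)/n}+M^{-1/2}$ | $(\log K)/n+M^{-1}$ |

TABLE 1. Remainders under (A1), up to powers of $\log N$.

Infinite classes are handled through nets. For instance, assume (A1)–(A3), and let $\tau$ belong to a bounded class whose entropy in supremum norm at radius $\delta$ is $O(\delta^{-1/\beta})$. Theorem 3 gives the regret $n^{-2\beta/(2\beta+1)}+M^{-1}$, up to logarithms. The first term is the usual rate of regression with observed responses.

The powers of the logarithm in Section 4.3 are not optimized, and we do not claim that the terms in $M$ of the second row are optimal. The rule (6) enumerates $\mathcal T$, so it is not efficient for large nets.

## 5. Noise with dependent coordinates

Now let $X$ and $\varepsilon$ be independent vectors of $\mathbb R^d$, without covariate. Each may have any dependence between its coordinates. We denoise the first coordinate, so that $R(t)=P(t(Y)-X^1)^2$. In this section $N=n\wedge M\ge100$ and $r=1/4$.

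Let $\Lambda$ be a symmetric probability on $\mathbb R^d$. Let $\mathcal H_B$ be the set of functions

$$t_c(y)=\int c(u)e^{i\langle u,y\rangle}d\Lambda(u),\qquad c(-u)=\overline{c(u)},\quad\|c\|_{L^2(\Lambda)}\le B.$$

This is the ball of radius $B$ for the translation invariant kernel with spectral measure $\Lambda$. Put

$$\hat g_u(\omega)=\frac1M\sum_{j=1}^Me^{i\langle u,\varepsilon_{-j}\rangle+r\omega\varepsilon^1_{-j}},\qquad \hat Q(u)=\frac1n\sum_{j=1}^ne^{i\langle u,Y_j\rangle}\Big(Y_j^1-\frac1r\oint b_{\hat g_u}(\omega)e^{r\omega Y_j^1}\Big).$$

Let $\hat t$ minimize over $\mathcal H_B$ the convex criterion

$$\frac1n\sum_{j=1}^nt_c(Y_j)^2-2\operatorname{Re}\int c\,\hat Q\,d\Lambda.\tag{12}$$

**Theorem 4.** *Assume only that $\mathbb Ee^{|X^1|}\le A$ and $\mathbb Ee^{|\varepsilon^1|}\le A$. Then, with $C$ independent of $d$ and $\Lambda$,*

$$\mathbb ER(\hat t)\le\min_{t\in\mathcal H_B}R(t)+C\Big(\frac{B\log N}{\sqrt N}+\frac{B^2}{\sqrt n}\Big).$$

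Some restriction on the form of the denoisers is unavoidable here. A class with two elements can already be out of reach.

**Proposition 2.** *There is a numerical $c_1>0$ such that, for all large $d$, there exist one noise law and two signal laws on $\{0,1\}^d$ with the following properties. Both Bayes risks are at most $e^{-c_1d}$. If $n\le e^{c_1d}$, every procedure has expected risk at least $1/10$ under one of the two signal laws, even if it knows all three laws.*

## 6. Proofs

### 6.1. Proof of Lemma 1

Write $\hat g=\Pi O$ with $\Pi=\Pi_{\hat g}$. The function $O$ is analytic near the closed disc, has no zero inside, and has modulus $|\hat g|$ on the circle. It has finitely many zeros on the circle, so $\log|O(\rho\,\cdot)|\to\log|\hat g|$ in $L^1$ as $\rho\uparrow1$. The first two Taylor coefficients of $\log O$ therefore give

$$O(0)=\|\hat g\|_0,\qquad \frac{O'(0)}{O(0)}=2\oint\bar\omega\log|\hat g|=2\oint\bar\omega\log\frac{|\hat g|}{\|\hat g\|_1}.$$

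Let $x=\log(\|\hat g\|_1/\|\hat g\|_0)\ge0$. Since $|\log v|=2\log_+v-\log v$ and $\log_+v\le v/e$, we have

$$\oint\Big|\log\frac{|\hat g|}{\|\hat g\|_1}\Big|\le\frac2e+x.$$

Also $|\Pi(0)|\le1$ and $|\Pi'(0)|\le1$. Hence $|\hat g'(0)|\le\|\hat g\|_0(1+4/e+2x)$, which gives (7).

If the indicator in (3) equals one, the mean value property gives

$$\oint b_{\hat g}F\hat g=\frac{\hat g'(0)}{O(0)}\oint FO=F(0)\hat g'(0).$$

Otherwise $b_{\hat g}=0$, and (7) forces $x>\ell$. The function $(3+2x)e^{-x}$ decreases on $[0,\infty)$, so

$$|\hat g'(0)|\le(3+2x)e^{-x}\|\hat g\|_1\le\lambda\|\hat g\|_1/N .$$

In both cases,

$$\Big|\oint b_{\hat g}F\hat g-F(0)\hat g'(0)\Big|\le\frac\lambda N|F(0)|\,\|\hat g\|_1 .$$

Inequality (8) follows from $|b_{\hat g}|\le\lambda$ and from Cauchy's bound $|\hat g'(0)-g'(0)|\le\|\hat g-g\|_1$. □

### 6.2. Proof of Proposition 1

*Variance.* For fixed $z$, let

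$$H_\omega(y)=\frac1{2\pi}\int_{-m}^mh_\theta^*(u,z)\,b_{\hat g_{\theta+iu}}(\omega)e^{iuy}du .$$

Plancherel's formula gives $\int|H_\omega|^2\le\lambda^2\int h_\theta(y,z)^2dy$. By (4),

$$|T_\theta h(y,z)|^2\le r^{-2}e^{2\theta y+2r|y|}\oint|H_\omega(y)|^2 .$$

Multiplying by $p(y|z)$ and integrating proves the first part of (9). The same bound, applied to the frequencies $m<|u|\le m'$, shows that (4) converges in $L^2(P)$ as $m\to\infty$.

*Bias.* Let $q_z(y)=p(y|z)\,\mathbb E(\varepsilon|Y=y,Z=z)$. For almost every $z$, the function $e^{\theta y}q_z(y)$ is integrable. Its square has integral at most $U_\theta\mathbb E\varepsilon^2$. With $\zeta=\theta+iu$, we have $\int e^{\zeta y}q_z(y)dy=F_z(\zeta)G'(\zeta)$. Parseval's formula yields

$$P(T_\theta h)-P(\varepsilon h)=\operatorname{Re}\frac1{2\pi}P\int h_\theta^*(u,Z)e_Z(u)\,du,$$

where

$$e_z(u)=\frac{\mathbb 1_{|u|\le m}}r\oint b_{\hat g_\zeta}(\omega)\,(F_zG)(\zeta+r\omega)-F_z(\zeta)G'(\zeta).$$

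By the Cauchy–Schwarz inequality, the second part of (9) holds with

$$\xi_\theta^2=\frac1{2\pi}P\int|e_Z(u)|^2du .$$

The case $m=\infty$ follows by passing to the limit.

For $|u|\le m$, apply (8) to $F(\omega)=F_z(\zeta+r\omega)$ and $g(\omega)=G(\zeta+r\omega)$. Then

$$r|e_z(u)|\le\lambda\oint|F|\,|\hat g_\zeta-g|+|F(0)|\Big(\|\hat g_\zeta-g\|_1+\frac\lambda N\|\hat g_\zeta\|_1\Big).$$

Let $V^\varepsilon=\mathbb Ee^{2\theta\varepsilon+2r|\varepsilon|}$ and $V^X=\mathbb Ee^{2\theta X+2r|X|}$, so that $V^XV^\varepsilon=V_\theta$. At each point of the circle,

$$\mathbb E|\hat g_\zeta-g|^2\le V^\varepsilon/M,\qquad \mathbb E|\hat g_\zeta|^2\le V^\varepsilon .$$

For each $|\omega|\le1$,

$$\frac1{2\pi}P\int_{-m}^m|F_Z(\theta+iu+r\omega)|^2du\le\kappa V^X .$$

Here $\kappa=A$ in regime (a), by Plancherel's formula and $f^2\le Af$. In regime (b), $\kappa=m$ by Jensen's inequality. The frequencies $|u|\le m$ thus contribute to $\mathbb E\xi_\theta^2$ at most

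$$6\frac{\lambda^2}{r^2}V_\theta\,\kappa\Big(\frac1M+\frac1{N^2}\Big)\le C\frac{\lambda^2}{r^2}V_\theta\Big(\frac1N+\Delta^2\Big).$$

It remains to treat $|u|>m$ in regime (b). Fix $k$ with $J_k<\infty$. Put $v=(xf_\varepsilon)^{(k)}$ and $v_z(y)=\mathbb E(v(y-X)|Z=z)$. By the Cauchy–Schwarz inequality, $e^{\theta x}v(x)$ is integrable and

$$v_z(y)^2\le p(y|z)\,\mathbb E\big((v^2/f_\varepsilon)(y-X)\,\big|\,Z=z\big).$$

Hence $\int e^{2\theta y}v_z^2\le U_\theta J_k$. Since $\int e^{\zeta y}v_z=(-\zeta)^kF_z(\zeta)G'(\zeta)$, Plancherel's formula gives

$$\frac1{2\pi}\int_{|u|>m}|F_z(\zeta)G'(\zeta)|^2du\le U_\theta J_km^{-2k}.$$

This proves (10). □

### 6.3. Proof of Theorem 1

We use a standard property of the median of means.

**Lemma 2.** *Let $\Psi$ be a fixed family of at most $K^2$ functions of $(y,z)$ in $L^2(P)$. Then*

$$\Gamma=\max_{\psi\in\Psi}\frac{|\operatorname{Med}(\psi)-P\psi|}{\|\psi\|_P}$$

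*satisfies $\mathbb E\Gamma^2\le48/n_0$, with the convention $0/0=0$.*

*Proof.* Let $x\ge4$. A block average deviates from $P\psi$ by more than $x\|\psi\|_P/\sqrt{n_0}$ with probability at most $x^{-2}$. The median does so only if at least $D/2$ blocks do, which has probability at most $2^Dx^{-D}$. Since $K^2\le2^D$ and $D\ge3$,

$$\mathbb P(\sqrt{n_0}\,\Gamma>x)\le(4/x)^3 .$$

Integrating gives the result. □

With $r=|\theta|=1/4$, (A1) gives $U_\theta\le A$ and $V_\theta\le A^2$. On each of the two cells,

$$\|t\mathbb 1_I\|_{(\theta_I)}^2\le B^2\int_0^\infty(1+y)^2e^{-y/2}dy\le CB^2 .$$

By Proposition 1 and (2), for every $t\in\mathcal T$,

$$\|\gamma_t\|_P\le CB^2\ell,\qquad |P\gamma_t-R(t)+\mathbb EX^2|\le CB(\xi_{1/4}+\xi_{-1/4}).$$

Define

$$\xi=\max_{t,t'}|\operatorname{Med}(\gamma_t-\gamma_{t'})-R(t)+R(t')| .$$

Apply Lemma 2 conditionally on the noise sample, and use (10). This gives $\mathbb E\xi\le CB^2\ell(N^{-1/2}+\Delta)$. If $t_*$ minimizes $R$ over $\mathcal T$, then (6) implies

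$$R(\hat t)-R(t_*)\le\operatorname{Med}(\gamma_{\hat t}-\gamma_{t_*})+\xi\le\max_{t'}\operatorname{Med}(\gamma_{t_*}-\gamma_{t'})+\xi\le2\xi .\qquad\square$$

### 6.4. Proof of Theorem 2

#### 6.4.1. Construction

Let $\delta=1/(10\sqrt N)$, $L=\log(1/\delta)/110$ and $\eta=e^{-54L}$. Then

$$\eta\le\tfrac12,\qquad \eta^2e^{-2L}=\delta,\qquad \delta L\ge\frac{\log N}{2200\sqrt N}.$$

Let $a_j=e^{-L}L^j/j!$ for $j\ge0$. Let $\varphi$ and $\varphi_0$ be the uniform densities on $[0,1/4]$ and $[-1/4,1/4]$. Put $\psi(x)=\cos(ux)$, where $u$ is a large multiple of $8\pi$. Define two densities and a probability measure by

$$f_\pm(x)=(1-\eta)\varphi(x)\big(1+\psi(x)\big)+\eta\sum_{j\ge0}a_j\varphi(x-4j-1)\big(1\pm(-1)^j\psi(x)\big),$$

$$\mu=(1-\eta)\varphi_0(x)dx+\eta\sum_{j\ge0}a_j\,\mathrm{Dirac}_{4j-1}.$$

We have $\eta\sum_ja_je^{4j}=\eta e^{L(e^4-1)}\le1$. So $\sup_xf_\pm(x)e^{|x|}$, $\int e^{|x|}f_\pm$ and $\int e^{|x|}d\mu$ are bounded by numerical constants.

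Let $p_\pm=f_\pm*\mu$. We use two pairs of models.

- **Pair I:** the signal has density $f_\pm$ and the noise has law $\mu$.
- **Pair II:** the signal has density $f_\pm$ and the noise has density $p_\mp$.

All four models satisfy (A1) and (A2) with a numerical $A_0$. In each of them $X\ge0$ and $\varepsilon\ge-1$, so $0\le X\le Y+1$. We can therefore take Bayes denoisers with $|\tau_\pm|\le1+|y|$.

#### 6.4.2. Distance between $p_+$ and $p_-$

The identity $e^{-Lx}e^{Lx}=1$ gives

$$\sum_{j=0}^k(-1)^ja_ja_{k-j}=e^{-2L}\,\mathbb 1_{k=0}.$$

Since $\psi$ is $1$-periodic,

$$(p_+-p_-)(y)=2\delta\,\varphi(y)\psi(y)+2\eta(1-\eta)\sum_{j\ge0}(-1)^ja_j\big((\varphi\psi)*\varphi_0\big)(y-4j-1).$$

The second term vanishes on $[0,1/4]$ and has $L^1$ norm $O(1/u)$. On $[0,1/4]$ we have $p_\pm\ge2(1-\eta)^2\ge1/2$. Thus, for $u$ large enough,

$$H^2:=\int(\sqrt{p_+}-\sqrt{p_-})^2\le4\delta^2\int\varphi^2\psi^2+O(1/u)\le9\delta^2 .\tag{13}$$

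#### 6.4.3. Separation of the Bayes denoisers

A variable with law $f_\pm$ or $\mu$ is the sum of an integer offset and a small remainder. The offsets are $0,1,5,9,\dots$ for $f_\pm$, and $0,-1,3,7,\dots$ for $\mu$. Let $I=[15/4,19/4)$. In both pairs, $Y\in I$ exactly when the offsets add up to $4$, up to a null event.

In Pair I the offsets must be $(1,3)$ or $(5,-1)$. These two events contribute the densities

$$\delta L\,\varphi(y-4)(1\pm\psi(y))\qquad\text{and}\qquad\delta L\,\varphi(y-4)(1\mp\psi(y)).$$

So $Y$ has density $2\delta L\varphi(y-4)$ on $I$ for both signs, and $\mathbb E_\pm(\varepsilon|Y=y)=1\pm2\psi(y)$ there. Hence

$$P\big((\tau_+-\tau_-)^2\mathbb 1_I\big)=16\,\delta L .$$

In Pair II, write $Y=X+X'+\varepsilon'$ with $X'\sim f_\mp$ and $\varepsilon'\sim\mu$. The law of $Y$ does not depend on the sign. The offsets must be $(1,0,3)$, $(5,0,-1)$, $(0,1,3)$ or $(0,5,-1)$, and each event has probability $\rho=(1-\eta)\delta L$.

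Consider $\mathbb E_\pm(X\psi(Y)\mathbb 1_{Y\in I})$. The total contribution of the last two events does not depend on the sign, because the two modulations of $X'$ are opposite. For the first two events we use

$$\int\psi(x+x')\varphi(x')(1+\psi(x'))dx'=\psi(x)/2 .$$

Their total contribution is then

$$\frac\rho2\int\varphi\psi\,\big[(1+x)(1\pm\psi)+(5+x)(1\mp\psi)\big]dx,$$

whose sign-dependent part is $\mp\rho$. Thus $P((\tau_+-\tau_-)\psi\mathbb 1_I)=-2\rho$, while $P(Y\in I)=4\rho$. The Cauchy–Schwarz inequality gives

$$P\big((\tau_+-\tau_-)^2\mathbb 1_I\big)\ge\rho\ge\delta L/2 .$$

In both pairs the two laws of $Y$ agree on $I$. So every function $t$ satisfies

$$\mathcal R_+(t)+\mathcal R_-(t)\ge\delta L/4.\tag{14}$$

#### 6.4.4. Conclusion

Total variation distance is at most the Hellinger distance, and squared Hellinger distance is subadditive over products.

If $N=M<n/\log K$, use Pair II. By (13), the two laws of the data are at total variation distance at most $\sqrt{MH^2}\le1/2$. By (14), one of the two expected regrets is at least $\delta L/16$.

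If $N=n/\log K$, use Pair I with Assouad's argument. Let $k=\lfloor\log_2K\rfloor$, so that $n/k\le2N$. Let $Z$ be uniform on $\{1,\dots,k\}$. For $\sigma\in\{+,-\}^k$, give $X$ the density $f_{\sigma_z}$ when $Z=z$. The regret of $t$ is

$$\frac1k\sum_{z=1}^k\mathcal R_{\sigma_z}(t(\cdot,z)).$$

Changing one sign moves the law of the data by at most $\sqrt{nH^2/k}\le1/2$ in total variation. For each $z$, pair the vectors $\sigma$ which differ only at $z$, and apply (14). The average over $\sigma$ of the expected regret is at least $\delta L/16$. □

### 6.5. Proof of Theorem 3

Every $t\in\mathcal T$ has $\mathcal R(t)\le CB^2$. We may therefore assume that $N$ exceeds a constant depending on $A$. The symbol $\asymp$ denotes equality up to factors depending on $A$. By (A1) and (A3), $w(y)\le A^2e^{-|y|}$.

#### 6.5.1. The cells

Let $\Omega$ be the event that, for each level $\alpha$ used, the distribution function of $Y$ at the corresponding empirical quantile is within $(\alpha\wedge(1-\alpha))/8$ of $\alpha$. Bernstein's inequality for binomial variables gives

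$$\mathbb P(\Omega^c)\le C\ell\exp(-cn2^{-j_N})\le C\ell e^{-c\ell^2}\le C/N .$$

We now condition on the first half of the sample and work on $\Omega$. There are at most $C\ell$ cells. The probability of each is comparable to the difference of its levels. Write $d_-<d_+$ for the endpoints of $S$. By the definition of $\Omega$ and (A1),

$$P(Y\notin S)\le C\ell^2/N,\qquad S\subset[-C\ell,C\ell].\tag{15}$$

Let $W$ be the distribution function of $w$. Both $W$ and $1-W$ are log-concave (see Bagnoli and Bergstrom, 2005). So $w/W$ is nonincreasing and $w/(1-W)$ is nondecreasing. For $y<y'$ inside the support of $w$, this gives

$$\frac{1-W(y')}{1-W(y)}\le\frac{w(y')}{w(y)}\le\frac{W(y')}{W(y)}.\tag{16}$$

By (A3) and the definition of $\Omega$, $W$ and $1-W$ vary by bounded factors on each cell. By (16), so does $w$. Hence $w\asymp\tilde p$ on $S$, and $w\ge c/N$ on $S$. Inequality (16) also gives $w\le Cw(d_-)$ on $(-\infty,d_-]$ and $w\le Cw(d_+)$ on $[d_+,\infty)$.

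#### 6.5.2. The slopes

Fix a cell $I$. Write $s=s_I$, $\theta=\theta_I$ and $\nu=\inf_Iw(y)e^{sy}$. We claim that

$$\sup_{y\in\mathbb R}w(y)e^{sy}\le C\ell\nu.\tag{17}$$

Choose $s_0$ so that $w(y)e^{s_0y}$ has the same value at both ends of $I$. By log-concavity, this function is nondecreasing to the left of $I$ and nonincreasing to its right. It varies by a bounded factor on $I$, because $w$ does. So $s_0$ satisfies (11) for large $N$.

The solutions of (11) form a closed interval, so $s$ lies between $0$ and $s_0$. By symmetry, suppose that $0\le s\le s_0$. On $S$, (17) follows from (11). To the left of $d_-$, we have $w(y)e^{sy}\le Cw(d_-)e^{sd_-}$. To the right of $d_+$, the function $w(y)e^{s_0y}e^{-(s_0-s)y}$ is nonincreasing. This proves (17).

Put $\eta=1/\ell$, so that $2\theta=(1-\eta)s$ and $r=\eta/4$. Let $v_I=\inf_Iw(y)e^{2\theta y}$. We use the identity

$$w(y)e^{2\theta y}=\big(w(y)e^{sy}\big)^{1-\eta}w(y)^\eta .$$

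Since $w^\eta\ge c$ on $S$, it gives $v_I\ge c\nu^{1-\eta}$. Since $w(y)^\eta\le Ce^{-\eta|y|}$, it also gives, with (17),

$$U_\theta\le C\ell\,v_I.\tag{18}$$

Next let $\rho=(1-\eta)/(1-\eta/2)$, so that $1-\rho\ge\eta/2$. By (17),

$$\mathbb Ee^{\rho sY}\le A\int\big(w(y)e^{sy}\big)^\rho w(y)^{1-\rho}dy\le C\ell\,(\ell\nu)^\rho .$$

Hölder's inequality now yields

$$V_\theta\le\big(\mathbb Ee^{\rho sY}\big)^{1-\eta/2}\big(\mathbb Ee^{|X|+|\varepsilon|}\big)^{\eta/2}\le C\ell^2v_I.\tag{19}$$

#### 6.5.3. The contrast

By (A3), $\|h\mathbb 1_I\|_{(\theta_I)}^2\le Av_I^{-1}\|h\mathbb 1_I\|_P^2$. Apply Proposition 1 on each cell, using (18), (19) and $\lambda/r\le C\ell^2$. Then sum over the cells by the Cauchy–Schwarz inequality. For all $h\in L^2(P)$ we obtain

$$\|Th\|_P\le C\ell^3\|h\|_P,\qquad |P(Th)-P(\varepsilon h\mathbb 1_S)|\le\xi'\|h\|_P.\tag{20}$$

Here $\xi'^2=A\sum_I\xi_{\theta_I}^2/v_I$ has conditional expectation at most $C\ell^7(1/N+\Delta^2)$.

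Take $h=t-t'$ with $t,t'\in\mathcal T$. By (15) and (20),

$$\|\gamma_t-\gamma_{t'}\|_P\le C(B\ell+\ell^3)\|h\|_P .$$

Moreover,

$$P(\gamma_t-\gamma_{t'})-R(t)+R(t')=2\big[P(Th)-P(\varepsilon h\mathbb 1_S)\big]-P\big(h\,(t+t'-2X)\mathbb 1_{S^c}\big).$$

Let $\Xi=1+|X|+|\varepsilon|$. Then $|t+t'-2X|\le4B\Xi$, and

$$P(\Xi^2\mathbb 1_{S^c})\le4\ell^2P(Y\notin S)+P(\Xi^2\mathbb 1_{\Xi>2\ell})\le C\ell^4/N .$$

Apply Lemma 2 conditionally on the first half and on the noise sample. We obtain a random variable $\xi\ge0$ such that, for all $t,t'\in\mathcal T$,

$$|\operatorname{Med}(\gamma_t-\gamma_{t'})-R(t)+R(t')|\le\xi\|t-t'\|_P,\tag{21}$$

and

$$\mathbb E(\xi^2\mathbb 1_\Omega)\le C(\ell^7+B^2\ell^4)(1/N+\Delta^2).$$

#### 6.5.4. Selection

Let $x_t=\sqrt{\mathcal R(t)}$, so that $\|t-t'\|_P\le x_t+x_{t'}$. Let $t_*$ attain $x_*=\min_tx_t$. By (6) and (21),

$$(x_{\hat t}+x_*)(x_{\hat t}-x_*-\xi)\le\max_{t'}\operatorname{Med}(\gamma_{t_*}-\gamma_{t'})\le\sup_{x\ge x_*}(x+x_*)(x_*-x+\xi)\le(2x_*+\xi)\xi .$$

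This forces $x_{\hat t}\le x_*+2\xi$ on $\Omega$. The event $\Omega^c$ contributes at most $CB^2/N$ to the expected regret. Minkowski's inequality and $1/N\le(\log K)/n+1/M$ end the proof. □

### 6.6. Proof of Corollary 1

Discard observations so that $n=M$, and put $L=\log n$. We may assume that $n$ is large. Let $p$ be the density of $Y$ and $q(y)=p(y)\mathbb E(\varepsilon|Y=y)$, so that $\tau=y-q/p$.

The functions $p$ and $q$ are mixtures of translates of $f_\varepsilon$ and $xf_\varepsilon$. By (A4) and the Cauchy–Schwarz inequality, the derivatives of order $k+1$ of these two functions have $L^1$ norm at most $(A(k+1))^{k+1}$. Hence, for all $k\ge0$,

$$\|p^{(k)}\|_\infty+\|q^{(k)}\|_\infty\le C^{k+1}k!\,.\tag{22}$$

Cut $[-2L,2L]$ into $O(L^2)$ intervals of length at most $1/L$. Consider the functions which, on each interval with left end $y_0$, are polynomials of degree at most $\lceil L\rceil$ in $L(y-y_0)$, with coefficients in $n^{-3}\mathbb Z\cap[-L,L]$. By (22) and Taylor's formula, two of these functions approximate $p$ and $q$ within $n^{-2}$ on $[-2L,2L]$.

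To each pair $(p_1,q_1)$ of such functions, associate the denoiser $y-q_1/p_1$ clipped to $[-L,L]$. Set it to zero where $|y|>2L$ or $p_1\le0$. This defines a class $\mathcal T$ with $\log K\le CL^4$ and $B=L$.

Let $t$ correspond to the approximating pair, and let $\bar\tau$ be $\tau$ clipped to $[-L,L]$. On $\{|y|\le2L,\ p\ge1/n\}$,

$$|t-\bar\tau|\le2(1+|q/p|)/n,$$

and $P(q/p)^2\le\mathbb E\varepsilon^2$. The complement of this set has probability at most $CL/n$, and $|t-\bar\tau|\le2L$ there. By Jensen's inequality,

$$\|\tau-\bar\tau\|_P^2\le\mathbb E(|X|-L)_+^2\le C/n .$$

So $\min_{\mathcal T}\mathcal R\le CL^3/n$.

Finally, use regime (b) with $m=L^2$. Taking $k=\lceil L\rceil$ in (A4) gives $\Delta^2\le CL^2/n$. Since $\ell\le L$, Theorem 3 gives the result. □

### 6.7. Proof of Theorem 4

Let $Q(u)=\mathbb E(X^1e^{i\langle u,Y\rangle})$. Fix $u$, and put

$$F(\omega)=\mathbb Ee^{i\langle u,X\rangle+r\omega X^1},\qquad g(\omega)=\mathbb Ee^{i\langle u,\varepsilon\rangle+r\omega\varepsilon^1}.$$

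Given the noise sample, $\hat Q(u)$ is an average of i.i.d. terms bounded by $|Y_j^1|+4\lambda e^{|Y_j^1|/4}$. Its conditional variance is at most $C\ell^2/n$. Its conditional bias is

$$\frac1r\Big(F(0)g'(0)-\oint b_{\hat g_u}Fg\Big).$$

On the closed disc, $|F|\le A$, $\mathbb E|\hat g_u-g|^2\le A/M$ and $\mathbb E|\hat g_u|^2\le A$. So (8) gives

$$\sup_u\mathbb E|\hat Q(u)-Q(u)|^2\le C\ell^2/N .$$

Let $\phi$ and $\hat\phi$ be the true and empirical characteristic functions of $Y$. By the Cauchy–Schwarz inequality, uniformly on $\mathcal H_B$, the criterion (12) differs from $R(t_c)-\mathbb E(X^1)^2$ by at most

$$B^2\Big(\iint|\hat\phi-\phi|^2(u+u')\,d\Lambda(u)d\Lambda(u')\Big)^{1/2}+2B\|\hat Q-Q\|_{L^2(\Lambda)}.$$

The expectation of this quantity is at most $B^2/\sqrt n+CB\ell/\sqrt N$. The excess risk of $\hat t$ is at most twice that. □

### 6.8. Proof of Proposition 2

Let $k=\lfloor(d-1)/3\rfloor$. After the first coordinate, take three blocks of $k$ coordinates, and set any remaining coordinates to zero. Products of signed measures on $\mathbb Z^d$ denote convolutions, and $\|\cdot\|$ is the total variation norm.

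Given $\sigma:\{0,1\}^k\to\{-1,1\}$, let $a$ put mass $2^{-k}\sigma(x)$ at each point $x\in\{0,1\}^k$ of the first block. Let $a'$ do the same on the second block. For independent uniform signs, the squared masses of $a^2$ have expected sum at most $3\cdot4^{-k}$. The support of $a^2$ has at most $3^k$ points. So we can fix $\sigma$ such that

$$\|a^2\|=\|a'^2\|\le\sqrt3\,(3/4)^{k/2}.$$

On the third block, let $e$ be the uniform law on $\{0,1\}^k$, and let $o=(-1)^{\sum_ix_i}e$. Then $\|eo\|=2^{-k}$ and $o^2=(-1)^{\sum_ix_i}e^2$. Let $v$ be the unit mass at $(1,0,\dots,0)$. The two signal laws and the noise law are

$$\pi_\pm=\tfrac12\big[(|a|+v|a'|)e\pm(a+va')o\big],\qquad \mu=\tfrac12\big[(|a|+v|a'|)e+(a-va')o\big].$$

These are probabilities on $\{0,1\}^d$. We have

$$(\pi_+-\pi_-)\mu=\tfrac12\big[(a+va')(|a|+v|a'|)\,eo+(a^2-v^2a'^2)\,o^2\big].$$

The two laws of $Y$ are therefore at distance $O((3/4)^{k/2})$.

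On $\{y^1=1\}$, let $\varsigma(y)$ be the product of $\sigma$ at the first block, $\sigma$ at the second block and the parity sign of the third. Let $\nu=v|a||a'|e^2$. Up to errors of norm $O(2^{-k})$, the law of $Y$ restricted to $\{X^1=1,\varepsilon^1=0\}$ is $(1\pm\varsigma)\nu/4$. Restricted to $\{X^1=0,\varepsilon^1=1\}$, it is $(1\mp\varsigma)\nu/4$.

Define $t_\pm=(1\pm\varsigma)/2$ when $y^1=1$, and $t_\pm=y^1/2$ otherwise. Under $\pi_\pm$, we have $X^1=t_\pm(Y)$ except with probability $O(2^{-k})$. This bounds the two Bayes risks.

On the other hand, $|t_+-t_-|=1$ on $\{Y^1=1\}$, an event of probability $1/2$. We may restrict attention to denoisers with values in $[0,1]$. Uniformly over them, as $d\to\infty$,

$$R_+(t)+R_-(t)\ge\tfrac14-O\big((3/4)^{k/2}\big).$$

For $c_1$ small enough and $n\le e^{c_1d}$, the two laws of the data are at total variation distance at most $1/10$. So, for large $d$, one of the two expected risks is at least $1/10$. □
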